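\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,times}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\blacksquare$\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\Herm}{\mathcal{L}^{\dagger}}
\newcommand{\TB}{\Theta_{B|A}}
\newcommand{\TBC}{\Theta_{BC|A}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dv}{D_{\mathrm v}^{\infty}}

\begin{document}

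\title{\textbf{A Robust Kernel Criterion and a Strong Converse\\ for Virtual Quantum Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-dimensional state $\rho_{ABC}$ is a virtual quantum Markov chain if a signed combination of channels on $B$ turns $\rho_{AB}$ into $\rho_{ABC}$. Chen, Zhu, He, Jing and Wang characterized these states by an inclusion between two kernels. We strengthen both directions of their theorem. Suppose that the outcome of every binary measurement on $A$ can be guessed from $BC$ with bias at most $\kappa$ times the bias achievable from $B$, plus $\delta$. We prove that a single virtual recovery map then has sampling overhead at most $1+7\sqrt r\,\kappa$ and trace-norm error at most $14d_A\delta$, where $r\le d_A^2$ is the operator Schmidt rank of $\rho_{AB}$. Conversely, a map with overhead $\kappa$ and error $\delta$ implies the hypothesis. The factors $\sqrt r$ and $d_A$ are optimal up to universal constants, even when $C$ is one classical bit. When the kernel inclusion fails, the error of collective virtual recovery of $n$ copies approaches its maximal value exponentially fast, whatever the overhead. We also identify a regularized relative entropy that vanishes exactly on virtual quantum Markov chains. It is the optimal Stein exponent against all normalized Hermitian-preserving reconstructions.
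\end{abstract}

\section{Introduction}
When part of a quantum system is lost, its correlations with the remainder may allow it to be rebuilt. The basic case is a state $\rho_{ABC}$ from which $C$ has been discarded. This state is a quantum Markov chain if
\begin{equation}\label{eq:markov}
\rho_{ABC}=\cN_{B\to BC}(\rho_{AB})
\end{equation}
for some quantum channel $\cN$. Such states are characterized by the vanishing of the conditional mutual information $I(A:C|B)$, and also by a direct-sum decomposition of $B$~\cite{Petz,HJPW}. The entropic criterion is robust. Fawzi and Renner proved that a small value of $I(A:C|B)$ guarantees a channel for which Eq.~\eqref{eq:markov} nearly holds~\cite{FR}.

If only expectation values are required, the channel can be replaced by a Hermitian-preserving and trace-preserving (HPTP) map $\sR=c_1\cN_1-c_2\cN_2$. One samples the two channels and reweights the outcomes, at a cost set by the overhead $c_1+c_2$~\cite{TBG,JWW,RTG}. Chen, Zhu, He, Jing and Wang~\cite{VQMC} call $\rho_{ABC}$ a \textit{virtual quantum Markov chain} (VQMC) if such a map recovers it exactly. Their main theorem states that this happens if and only if
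\begin{equation}\label{eq:kernel}
\ker\TB\subseteq\ker\TBC,
\end{equation}
where $\TB$ and $\TBC$ form linear combinations of the blocks $\bra i_A\rho_{AB}\ket j_A$ and $\bra i_A\rho_{ABC}\ket j_A$. For recovery by general linear maps, an equivalent rank condition appeared earlier in~\cite{HCDP}. The closest later work is by Liu, Lin and Xu~\cite{LLX}. They bound the recovery error from below by the size of $\TBC$ on $\ker\TB$, and from above by the error of a pseudoinverse map. They also estimate the overhead through the singular values of a restricted partial trace.

How much does an approximate form of Eq.~\eqref{eq:kernel} say about recovery? An arbitrarily small perturbation can make $\ker\TB$ trivial, so a robust criterion has to control error and overhead together. It should also remain useful when $B$ and $C$ are very large. On the other side, Eq.~\eqref{eq:kernel} does not say how severely recovery fails when the inclusion is violated.

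In this paper we replace Eq.~\eqref{eq:kernel} by the inequality
\begin{equation}\label{eq:robust}
\|\TBC(X)\|_1\le\kappa\,\|\TB(X)\|_1+\delta\,\|X\|_\infty\qquad\text{for all Hermitian }X\text{ on }A.
\end{equation}
It is necessary for recovery with overhead $\kappa$ and error $\delta$. We prove that it is sufficient for recovery with overhead $1+7\sqrt r\,\kappa$ and error $14d_A\delta$, where $r\le d_A^2$ is the rank of $\TB$ (cf.~Theorem~\ref{thm:main}). This determines the whole trade-off between overhead and error up to a factor $O(d_A)$, for all finite $d_B$ and $d_C$. The theorem of~\cite{VQMC} is the qualitative content of the case $\delta=0$. One family of states shows that the orders $\sqrt r$ and $d_A$ are both optimal (cf.~Sec.~\ref{sec:sharp}).

We then turn to many copies (cf.~Sec.~\ref{sec:many}). If Eq.~\eqref{eq:kernel} fails, the optimal error for $\rho_{ABC}^{\ox n}$ tends exponentially fast to its maximal value $2$, with no restriction on the overhead. We also prove a Stein lemma against all normalized Hermitian-preserving reconstructions. Its exponent is a regularized relative entropy that is at most $I(A:C|B)$ and vanishes exactly on VQMCs. This gives an entropic characterization, a direction proposed in~\cite{VQMC}.

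\section{A robust criterion for virtual quantum Markov chains}\label{sec:robust}

All systems are finite-dimensional, and $d_A$ is the dimension of $A$. We write $\Herm(A)$ for the real space of Hermitian operators on $A$, with the trace inner product. Identity maps are omitted, and $\rho$ stands for $\rho_{ABC}$. The block matrices of~\cite{VQMC}, viewed as linear maps, are
\begin{equation}
\TB(X)=\tr_A[(X\ox I_B)\rho_{AB}],\qquad \TBC(X)=\tr_A[(X\ox I_{BC})\rho_{ABC}].
\end{equation}
Both commute with taking adjoints, so it suffices to test Eq.~\eqref{eq:kernel} on $\Herm(A)$. We restrict them to this space. The rank $r$ of $\TB$ is the operator Schmidt rank of $\rho_{AB}$, and $\sqrt r\le\min\{d_A,d_B\}$.

The overhead and the error of an HPTP map $\sR$ from $B$ to $BC$ are
\begin{align}
\gamma(\sR)&=\min\{c_1+c_2\mid \sR=c_1\cN_1-c_2\cN_2,\ c_{1,2}\ge0,\ \cN_{1,2}\text{ channels}\},\\
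\err(\sR)&=\|\sR(\rho_{AB})-\rho_{ABC}\|_1 .
\end{align}

\begin{definition}[Robust kernel condition]
Let $\kappa,\delta\ge0$. A state $\rho_{ABC}$ satisfies the $(\kappa,\delta)$-kernel condition if Eq.~\eqref{eq:robust} holds.
\end{definition}

By finite dimensionality, Eq.~\eqref{eq:kernel} holds if and only if the $(\kappa,0)$-kernel condition holds for some $\kappa$. The condition also has an operational meaning. Measure $A$ with the effects $(I\pm X)/2$, where $\|X\|_\infty\le1$. By Helstrom's formula, the outcome can be guessed from $B$ with optimal probability $(1+\|\TB(X)\|_1)/2$, and likewise from $BC$. So Eq.~\eqref{eq:robust} compares the guessing biases with and without $C$.

\begin{theorem}\label{thm:main}
Let $\rho_{ABC}$ be a finite-dimensional state and let $r=\operatorname{rank}\TB$.
\begin{enumerate}
\item[(i)] For every HPTP map $\sR_{B\to BC}$, the state satisfies the $(\gamma(\sR),\err(\sR))$-kernel condition.
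\item[(ii)] If the state satisfies the $(\kappa,\delta)$-kernel condition, then there is an HPTP map $\sR_{B\to BC}$ with
\begin{equation}
\gamma(\sR)\le1+7\sqrt r\,\kappa\qquad\text{and}\qquad\err(\sR)\le14\,d_A\,\delta .
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses two known estimates for independent standard real Gaussian variables $g_i$. They are derived in Appendix~\ref{app:gauss}. For Hermitian matrices $y_i,Y_i$ of a common size,
\begin{equation}\label{eq:khin}
\sum_i\tr(y_iY_i)\le\sqrt3\,\Big\|\sum_iY_i^2\Big\|_\infty^{1/2}\,\EE\Big\|\sum_ig_iy_i\Big\|_1 .
\end{equation}
For an orthogonal basis $\{X_i\}$ of $\Herm(A)$,
\begin{equation}\label{eq:gue}
\EE\Big\|\sum_ig_iX_i\Big\|_\infty\le2\sqrt{2d_A}\,\max_i\|X_i\|_2 .
\end{equation}

\begin{proof}
For (i), put $\Delta=\sR(\rho_{AB})-\rho$. Then $\TBC(X)=\sR(\TB(X))-\tr_A[(X\ox I)\Delta]$. The two terms have trace norm at most $\gamma(\sR)\|\TB(X)\|_1$ and $\|\Delta\|_1\|X\|_\infty$, respectively.

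For (ii), denote the output system by $B'C$, where $B'\cong B$, and set
\[
d=d_A,\qquad s=2\sqrt{3r}\,\kappa,\qquad t=4\sqrt3\,d\,\delta .
\]

\emph{Step 1: the dual problem.}
Call a pair of completely positive maps $\Lambda_\pm$ from $B$ to $B'C$ an instrument if $\Lambda_++\Lambda_-$ preserves the trace. We first look for an instrument with
\begin{equation}\label{eq:goal}
\|s(\Lambda_+-\Lambda_-)(\rho_{AB})-\rho\|_1\le t .
\end{equation}
For $K=\sum_iX_i\ox Y_i\in\Herm(A)\ox\Herm(B'C)$, define
\begin{equation}\label{eq:L}
L=\sum_i\TB(X_i)^T\ox Y_i\in\Herm(BB'C).
\end{equation}
This operator depends only on $K$. Semidefinite programming duality (Appendix~\ref{app:sdp}) gives
\begin{equation}\label{eq:support}
h(K):=\max_{\Lambda_\pm}\tr[K(\Lambda_+-\Lambda_-)(\rho_{AB})]
=\inf\{\tr M\mid M_B>0,\ M\ox I\ge\pm L\}.
\end{equation}
The operators $s(\Lambda_+-\Lambda_-)(\rho_{AB})+\Delta$, with $\Delta$ Hermitian and $\|\Delta\|_1\le t$, form a compact convex set. Its support function is $s\,h(K)+t\|K\|_\infty$. By the separation theorem, Eq.~\eqref{eq:goal} follows once we prove
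\begin{equation}\label{eq:key}
\tr(K\rho)\le s\tr M+t\|K\|_\infty
\end{equation}
for every $K\ne0$ and every $M$ that is feasible in Eq.~\eqref{eq:support}. Fix such a pair. Write $k=\|K\|_\infty$ and $m=\tr M$, and let $M=\sum_am_a\proj a$ be a spectral decomposition.

\emph{Step 2: an inner product adapted to $K$ and $M$.}
On $\Herm(B)$ consider the real inner product
\begin{equation}
q(Z,Z')=\sum_{a,b}\frac{2Z_{ab}Z'_{ba}}{m_a+m_b},
\end{equation}
with entries taken in the eigenbasis of $M$. This is the Fisher metric of the symmetric logarithmic derivative at $M$~\cite{BC}. With $O=\operatorname{sign}Z$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fisher}
\|Z\|_1^2=(\tr OZ)^2\le q(Z,Z)\sum_{a,b}\frac{m_a+m_b}{2}|O_{ab}|^2=q(Z,Z)\tr(MO^2)\le m\,q(Z,Z).
\end{equation}
Now equip $\Herm(A)$ with the inner product
\begin{equation}\label{eq:inner}
\langle X,X'\rangle=\frac{q\big(\TB(X)^T,\TB(X')^T\big)}{2m}+\frac{\tr(XX')}{dk^2}.
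\end{equation}
Choose a basis $\{X_i\}$ that is orthonormal for Eq.~\eqref{eq:inner} and orthogonal for the trace inner product. Expand $K=\sum_iX_i\ox Y_i$ in this basis, so that each $Y_i$ is Hermitian. With $L_{ab}=\bra a_BL\ket b_B$, orthonormality yields
\begin{equation}\label{eq:squares}
\sum_iY_i^2=\sum_{i,j}\langle X_i,X_j\rangle Y_iY_j
=\frac1{2m}\sum_{a,b}\frac{2L_{ab}L_{ab}^\dagger}{m_a+m_b}+\frac{\tr_AK^2}{dk^2}.
\end{equation}
The last term is at most $I$, since $K^2\le k^2I$. For the first term, let $\tilde L=(M^{-1/2}\ox I)L(M^{-1/2}\ox I)$. Feasibility of $M$ means $\|\tilde L\|_\infty\le1$, and hence
\[
\sum_{a,b}\frac{2L_{ab}L_{ab}^\dagger}{m_a+m_b}
=\sum_{a,b}\frac{2m_am_b}{m_a+m_b}\tilde L_{ab}\tilde L_{ab}^\dagger
\le2\sum_am_a\bra a_B\tilde L^2\ket a_B\le2mI .
\]
We conclude that $\sum_iY_i^2\le2I$.

\emph{Step 3: a random observable on $A$.}
Let $G=\sum_ig_iX_i$ and $Z_i=\TB(X_i)^T$. The Gram matrix $[q(Z_i,Z_j)/2m]_{ij}$ has rank at most $r$. By Eq.~\eqref{eq:inner} it lies between $0$ and the identity, so its trace is at most $r$. Transposition preserves the trace norm, so Eq.~\eqref{eq:fisher} and Jensen's inequality give
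\begin{equation}
\EE\|\TB(G)\|_1\le\Big(m\sum_iq(Z_i,Z_i)\Big)^{1/2}\le m\sqrt{2r}.
\end{equation}
Eq.~\eqref{eq:inner} also gives $\|X_i\|_2\le k\sqrt d$. Therefore $\EE\|G\|_\infty\le2\sqrt2\,dk$ by Eq.~\eqref{eq:gue}. We now apply Eq.~\eqref{eq:khin}, and then the kernel condition to each value of $G$:
\begin{equation}
\tr(K\rho)=\sum_i\tr[\TBC(X_i)Y_i]\le\sqrt6\,\EE\|\TBC(G)\|_1
\le\sqrt6\big(\kappa m\sqrt{2r}+2\sqrt2\,\delta dk\big)=sm+tk .
\end{equation}
This proves Eq.~\eqref{eq:key}, so an instrument satisfying Eq.~\eqref{eq:goal} exists.

\emph{Step 4: restoring the trace.}
Fix a state $\tau$ on $B'C$. For any Hermitian-preserving map $\sR_0$, the map
\begin{equation}\label{eq:fix}
\sR(Z)=\sR_0(Z)+\big(\tr Z-\tr\sR_0(Z)\big)\tau
\end{equation}
is HPTP. If $\Delta=\sR_0(\rho_{AB})-\rho$, then $\sR(\rho_{AB})-\rho=\Delta-(\tr_{B'C}\Delta)\ox\tau$. Thus $\err(\sR)\le2\|\Delta\|_1$.

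Take $\sR_0=s(\Lambda_+-\Lambda_-)$. The maps $\cN_\pm=\Lambda_\pm+\tr[\Lambda_\mp(\cdot)]\tau$ are channels, and $\sR=s\cN_++\tr(\cdot)\tau-s\cN_-$. Hence $\gamma(\sR)\le1+2s$ and $\err(\sR)\le2t$. Since $4\sqrt3<7$, the theorem follows.
\end{proof}

\begin{remark}
For recovery by channels, the quantum randomization criteria compare guessing probabilities for general ensembles~\cite{Jencova}. Theorem~\ref{thm:main} needs only binary measurements on $A$. Its method is closest to the optimal data-hiding bounds of Corr\^ea, Lami and Palazuelos~\cite{CLP} and of Li and Shi~\cite{LS}. These use noncommutative Grothendieck and Khintchine inequalities to compare the trace norm of a given operator with its values on product observables. The estimate for $\tr_AK^2$ above is the one used in~\cite{CLP}.

Here the recovery map must also be found. Projecting orthogonally onto $\ker\TB$ and then applying those bounds gives an error of order $d_A^{3/2}\delta$, with no control of the overhead. The inner product in Eq.~\eqref{eq:inner} avoids this loss and treats both quantities at once. The factor $\sqrt r$ is of the same order as in the Kadec--Snobar theorem~\cite{KS}, which would bound an extension in the induced trace norm only.
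\end{remark}

\begin{remark}
The recovery maps constructed in~\cite{VQMC,LLX} use the Hilbert--Schmidt projection onto the image of $\TB$. They obey no bound in terms of $r$ and $\kappa$ alone. Take $\rho=\rho_A\ox\rho_B\ox\proj0$ with $C$ a qubit, so that $r=\kappa=1$ and $\delta=0$. Let $\rho_B$ have the eigenvalue $N^{-1/2}$ on $\ket0$ and $N$ further equal eigenvalues. Both constructions send $\proj0_B$ to $c\rho_{BC}+(1-c)I/(2d_B)$, where $c=N^{-1/2}/\tr\rho_B^2\ge\sqrt N/2$. The Pauli operator $Z_C$ has expectation $c$ in this output, so the overhead is at least $\sqrt N/2$.
\end{remark}

\section{Quantifying overhead and error}\label{sec:sharp}

Two figures of merit were introduced in~\cite{VQMC}. The virtual non-Markovianity $\nu(\rho)$ and the optimal error $\varepsilon(\rho)$ are defined by
\begin{equation}
2^{\nu(\rho)}=\min\{\gamma(\sR)\mid\err(\sR)=0\},\qquad\varepsilon(\rho)=\min_{\sR}\err(\sR),
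\end{equation}
where $\sR$ is HPTP. Theorem~\ref{thm:main} compares each of them with an optimization over one observable on $A$:
\begin{equation}
\kappa_*(\rho)=\sup_{X\notin\ker\TB}\frac{\|\TBC(X)\|_1}{\|\TB(X)\|_1},\qquad
\delta_*(\rho)=\max_{\substack{X\in\ker\TB\\ \|X\|_\infty\le1}}\|\TBC(X)\|_1 .
\end{equation}

\begin{corollary}\label{cor:bounds}
Every VQMC satisfies $\kappa_*(\rho)\le2^{\nu(\rho)}\le1+7\sqrt r\,\kappa_*(\rho)$. Every state satisfies $\delta_*(\rho)\le\varepsilon(\rho)\le14d_A\delta_*(\rho)$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:main}(i). A VQMC satisfies the $(\kappa_*,0)$-kernel condition, which gives the first upper bound. For the second, let $\delta>\delta_*$. The set of $X$ with $\|X\|_\infty=1$ and $\|\TBC(X)\|_1\ge\delta$ is compact and does not meet $\ker\TB$. So $\|\TB(X)\|_1$ is bounded away from zero on it, and the $(\kappa,\delta)$-kernel condition holds for large $\kappa$. Apply Theorem~\ref{thm:main}(ii) and let $\delta\downarrow\delta_*$.
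\end{proof}

\paragraph{W state}
For $\ket W=(\ket{001}+\ket{010}+\ket{100})/\sqrt3$ and $X=\proj0-\proj1$, we have $\TB(X)=\proj1/3$ and $\|\TBC(X)\|_1=1$. Hence $2^{\nu}\ge\kappa_*\ge3$. This matches the value $2^\nu=3$ found numerically in~\cite{VQMC}.

\medskip
For other states, the dimension factors of Theorem~\ref{thm:main} are needed, and both can be needed at the same time.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $\kappa\ge1$, $0\le\delta\le1/(2d)$ and $0\le p\le1/(d\kappa)$. There is a state with $d_A=d_B=d$ and with $C$ a classical bit that satisfies the $(\kappa,\delta)$-kernel condition, while every HPTP map obeys
\begin{equation}\label{eq:sharp}
\err(\sR)+p\,\gamma(\sR)\ge(d-1)\Big(\delta+p\,\frac{\kappa-1}2\Big).
\end{equation}
If $p>0$, this state is a VQMC with $r=d^2$.
\end{theorem}

\begin{proof}
We combine a maximally entangled state $\Phi_{AB}$ with Werner states, which are familiar from data hiding~\cite{EW}. Let $F_{AB}$ be the swap and put $u=d\delta+dp(\kappa-1)/2$. Then $u+p\le d\delta+dp\kappa/2\le1$, so
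\begin{equation}
\rho_{ABC}=\frac{(1-p)I+u\,F_{AB}\ox Z_C}{2d^2}+p\,\Phi_{AB}\ox\frac{I_C}2
\end{equation}
is a state. Its block maps are
\begin{equation}
\TB(X)=\frac{(1-p)\tr X}{d^2}I+\frac pdX^T,\qquad
\TBC(X)=\TB(X)\ox\frac{I_C}2+\frac u{2d^2}X\ox Z_C .
\end{equation}
Since $\tr\TB(X)=\tr X/d$, the first summand of $\TB(X)$ has trace norm at most $\|\TB(X)\|_1$. It follows that $p\|X\|_1/d\le2\|\TB(X)\|_1$. In particular, $\TB$ is injective when $p>0$. Moreover,
\[
\|\TBC(X)\|_1\le\|\TB(X)\|_1+\Big(\delta+p\,\frac{\kappa-1}2\Big)\frac{\|X\|_1}d\le\kappa\|\TB(X)\|_1+\delta\|X\|_\infty .
\]

For the lower bound, take $K=(F-I/d)\ox Z_C$. It satisfies
\[
\tr_AK=0,\qquad\|K\|_\infty=1+1/d,\qquad\tr(K\rho)=u(1-1/d^2).
\]
As $\rho_{AB}=(1-p)I/d^2+p\Phi$, the first identity gives $\tr[K\sR(\rho_{AB})]=p\tr[K\sR(\Phi)]\le p\gamma(\sR)\|K\|_\infty$. Therefore
\[
u(1-1/d^2)\le(1+1/d)\big(\err(\sR)+p\gamma(\sR)\big),
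\]
which is Eq.~\eqref{eq:sharp}.
\end{proof}

With $\delta=0$ and $p>0$, exact recovery costs at least $(\sqrt r-1)(\kappa-1)/2$. With $p=0$, every map has error at least $(d_A-1)\delta$. So for $d_A=d$, the worst cases of both ratios $2^\nu/\kappa_*$ and $\varepsilon/\delta_*$ are of order $d$. Allowing a small constant error does not remove the factor in the overhead. For $\kappa=2$, $\delta=0$ and $p=1/(2d)$, every map with error at most $1/16$ has overhead at least $d/8$.

\begin{remark}
The error floor of~\cite[Theorem~1]{LLX} reads $\delta_2\le\varepsilon(\rho)$. Here $\delta_2$ is defined like $\delta_*$, but over complex $X$ with $\|X\|_2\le1$. Since $\delta_*\le\sqrt{d_A}\,\delta_2$, Corollary~\ref{cor:bounds} supplies the converse $\varepsilon(\rho)\le14d_A^{3/2}\delta_2$. This order is optimal too, because the state above with $p=0$ has $\delta_2\le ud^{-3/2}$ and $\varepsilon(\rho)\ge u/2$.
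\end{remark}

\section{Virtual recovery of many copies}\label{sec:many}

We now allow collective maps on $B^n$, with no limit on the overhead. Entropies are in nats, and $D(\cdot\|\cdot)$ is the quantum relative entropy. Every reconstruction is supported on the support of $\rho_A^{\ox n}$, so we may assume $\rho_A>0$.

Write $\rho_{AB}=\sum_{i=1}^rS_i\ox Q_i$, where each of the two families is Hermitian and linearly independent. The $S_i$ span $(\ker\TB)^\perp$. Define the real spaces
\begin{equation}
\cV_1=(\ker\TB)^\perp\ox\Herm(BC),\qquad\cV_n=\cV_1^{\ox n}.
\end{equation}
Tensor products of the $Q_i$ are linearly independent. Hence $\cV_n$ is exactly the set of outputs $\sR(\rho_{AB}^{\ox n})$ of Hermitian-preserving maps from $B^n$ to $B^nC^n$. Eq.~\eqref{eq:kernel} says that $\rho\in\cV_1$. The tensor structure gives, for any position of the $m$ copies,
\begin{equation}\label{eq:ideal}
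K\perp\cV_m\quad\Longrightarrow\quad K\ox H\perp\cV_{m+n}\quad\text{for every Hermitian $H$ on $n$ other copies.}
\end{equation}

Let $\cF_n$ be the set of density operators in $\cV_n$. It is compact and convex, and it contains $\pi^{\ox n}$, where $\pi=\rho_A\ox I/(d_Bd_C)>0$.

\begin{definition}[Relative entropy of virtual recovery]
Put $D_n=\min_{\sigma\in\cF_n}D(\rho^{\ox n}\|\sigma)$ and $\Dv(\rho)=\lim_{n\to\infty}D_n/n$.
\end{definition}

The sets $\cF_n$ are closed under tensor products. So $D_n$ is subadditive, and the limit exists and equals $\inf_nD_n/n$.

To give this quantity a meaning for reconstructions that need not be positive, call $T$ a \textit{test of level $\beta$} on $n$ copies if $0\le T\le I$ and $T-\beta I\perp\cV_n$. Every Hermitian-preserving reconstruction of unit trace then assigns exactly the expectation value $\beta$ to $T$. For any observable outside $\mathbb RI+\cV_n^\perp$, such reconstructions can produce every real value. Let $\beta_n(\eta)$ be the smallest level of a test with $\tr(T\rho^{\ox n})\ge1-\eta$.

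\begin{theorem}\label{thm:many}
Let $\rho_{ABC}$ be a finite-dimensional state.
\begin{enumerate}
\item[(i)] For every $n$,
\begin{equation}
2-2\exp\big(-n\,\varepsilon(\rho)^2/32\big)\le\varepsilon(\rho^{\ox n})\le2 .
\end{equation}
Thus $\varepsilon(\rho^{\ox n})=0$ for all $n$ if Eq.~\eqref{eq:kernel} holds, and $\varepsilon(\rho^{\ox n})\to2$ otherwise.
\item[(ii)] We have $\varepsilon(\rho)^2/8\le\Dv(\rho)\le I(A:C|B)_\rho$. Moreover, $\Dv(\rho)=0$ if and only if $\rho$ is a VQMC.
\item[(iii)] For every $\eta\in(0,1)$, we have $\lim_{n\to\infty}-\frac1n\ln\beta_n(\eta)=\Dv(\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $\xi=\min_{\sigma\in\cV_1}\|\rho-\sigma\|_1\le1$. The correction in Eq.~\eqref{eq:fix} shows that $\varepsilon(\rho)\le2\xi$. By norm duality, there is $K\perp\cV_1$ with $\|K\|_\infty\le1$ and $\tr(K\rho)=\xi$.

Measure every copy with the effects $(I\pm K)/2$. On $\rho^{\ox n}$, the outcomes are independent with probabilities $(1\pm\xi)/2$. On any $\sigma\in\cV_n$ of unit trace, every string of outcomes has weight exactly $2^{-n}$, by Eq.~\eqref{eq:ideal}. Measurements contract the trace norm of Hermitian operators, and $\min\{x,y\}\le\sqrt{xy}$. Hence
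\[
\|\rho^{\ox n}-\sigma\|_1\ge2-2\Big(\frac{\sqrt{1+\xi}+\sqrt{1-\xi}}2\Big)^n\ge2-2(1-\xi^2/4)^{n/2}.
\]
This implies the lower bound. Any channel has error at most $2$, and tensor powers of an exact recovery map are exact.

For (ii), apply the same measurement to $\sigma\in\cF_n$. Data processing and Pinsker's inequality give $D_n\ge n\xi^2/2\ge n\varepsilon(\rho)^2/8$. So $\Dv(\rho)=0$ forces $\rho$ to be a VQMC. Conversely, a VQMC lies in $\cF_1$. For the upper bound, Brand\~ao, Harrow, Oppenheim and Strelchuk~\cite{BHOS} proved that
\[
I(A:C|B)_\rho\ge\lim_{n\to\infty}\frac1n\min_{\cN}D\big(\rho^{\ox n}\|\cN(\rho_{AB}^{\ox n})\big),
\]
where $\cN$ ranges over channels from $B^n$ to $B^nC^n$. All their outputs lie in $\cF_n$.

For (iii), note that $\beta_n(\eta)$ is nonincreasing in $n$, since a test may ignore a copy. Let $\sigma\in\cF_m$ attain $D_m$. A test of level $\beta$ on $km$ copies accepts $\sigma^{\ox k}$ with probability $\beta$. The quantum Stein lemma~\cite{HP,ON} states that the optimal type~II exponent between two states is their relative entropy, for every fixed type~I error in $(0,1)$. Hence $\limsup_n-\frac1n\ln\beta_n(\eta)\le D_m/m$ for every $m$.

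It remains to achieve every rate $0<a<\Dv(\rho)$. If there is such a rate, then $\xi>0$. By Lemma~\ref{lem:factor} in Appendix~\ref{app:factor}, for large $m$ there is an operator $\Omega>0$ on $m$ copies with
\begin{equation}\label{eq:omega}
\Omega-I\perp\cV_m,\qquad\tr(\rho^{\ox m}\ln\Omega)>ma .
\end{equation}
Fix $m$ and $\Omega$, and put $w=\|\Omega\|_\infty>1$. Let $\Omega_j$ denote $\Omega$ acting on the $j$th of $k$ blocks of $m$ copies. These operators commute, so we may treat them as random variables. Set $\beta=e^{-kma}/w$ and define the stopped product
\begin{equation}
U_0=\beta I,\qquad U_j=U_{j-1}+\mathbf 1\{U_{j-1}<1/w\}\,U_{j-1}(\Omega_j-I).
\end{equation}
By induction, $U_j$ acts only on the first $j$ blocks and $0\le U_j\le I$. Each increment is orthogonal to $\cV_{km}$ by Eq.~\eqref{eq:ideal}, so $U_k$ is a test of level $\beta$.

Let $P=\mathbf 1\{U_k\ge1/w\}$. Outside $P$ the product has never stopped, so $U_k=\beta\prod_j\Omega_j$ and $\sum_j\ln\Omega_j<kma$ there. Eq.~\eqref{eq:omega} and the law of large numbers give $\tr(P\rho^{\ox km})\to1$ as $k\to\infty$.

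A fixed number $l$ of extra copies now raises the acceptance probability. Measure them as in (i), and accept if the fraction of outcomes $+$ exceeds $1/2+\xi/4$. For large $l$, this is a test $T'$ of some level $b\le1/w$ with $\tr(T'\rho^{\ox l})\ge1-\eta/2$. Define
\begin{equation}
T=U_k\ox I+\frac{P(I-U_k)}{1-b}\ox(T'-bI).
\end{equation}
Then $T-\beta I\perp\cV_{km+l}$ by Eq.~\eqref{eq:ideal}. Consider an eigenspace of $U_k$ with eigenvalue $x$. If $x<1/w$, then $T$ acts on it as $xI$. If $x\ge1/w\ge b$, then $T$ acts as $I-\frac{1-x}{1-b}(I-T')$, which lies between $T'$ and $I$. Hence $P\ox T'\le T\le I$.

For large $k$ we obtain $\beta_{km+l}(\eta)\le e^{-kma}$. Monotonicity in $n$ gives $\liminf_n-\frac1n\ln\beta_n(\eta)\ge a$.
\end{proof}

\begin{remark}
Cooney et al.~\cite{Cooney} gave the analogue of (iii) for recovery by channels. Stein lemmas for convex sets of states with a tensor structure are proved in~\cite{BHLP,FFF}, and Lemma~\ref{lem:factor} follows that line of argument. Those results bound the acceptance probability on states. Here the alternatives form an unbounded affine space, so the test has to be exactly constant on it. The stopped product, a device that goes back to Ville~\cite{Ville}, achieves this at no loss of rate.

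The tests in (iii) apply in particular to all HPTP maps. Optimality of the exponent is claimed only for the larger class of Hermitian-preserving maps whose output has unit trace.
\end{remark}

\paragraph{GHZ state}
Let $\rho$ be the projector onto $d^{-1/2}\sum_i\ket{iii}$, and let $\Pi=\sum_i\proj{iii}$. Here $\cV_1$ consists of the operators that are block diagonal in $A$. The operator $T=\rho+(I-\Pi)/d$ is therefore a test of level $1/d$, and it accepts $\rho$ with certainty. Pairing with $2T-I$ gives $\varepsilon(\rho)\ge2-2/d$. Measuring $B$ and copying the result produces $\Pi/d$, which attains this bound.

For $n$ copies of the three-qubit GHZ state, the optimal error is thus exactly $2-2^{1-n}$. So the convergence in (i) is in general no faster than exponential. The closest state in $\cF_n$ is the one dephased on $A^n$, which gives $\Dv=\ln2$ for this state. By contrast, the W state has $\Dv=0$ although $I(A:C|B)>0$.

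We note that~\cite[Example~3]{LLX} states the value $\varepsilon(\rho)=1$ for all $d$. The optimization there is over witnesses built from a single operator on $A$, and this gives only a lower bound. The test $T$ shows that the error is larger for $d\ge3$.

\section{Discussions}
We have shown that the kernel criterion for virtual quantum Markov chains is stable. Comparing how well $B$ and $BC$ predict binary measurements on $A$ determines the overhead up to $O(\sqrt r)$ and the error up to $O(d_A)$, and neither order can be improved. For a small system $A$, the criterion therefore describes virtual recovery up to constants, however large $B$ and $C$ are. With many copies, recovery is either exact or asymptotically maximally wrong, and $\Dv$ separates the two cases.

Several questions remain open. We have not optimized the constants $7$ and $14$. We have not determined the exact exponent of $2-\varepsilon(\rho^{\ox n})$ for general states, or the Stein exponent when only HPTP reconstructions are admitted. It would also be useful to know when the regularization in $\Dv$ can be removed.

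\appendix

\section{Gaussian estimates}\label{app:gauss}

\paragraph{Proof of Eq.~\eqref{eq:khin}}
This is a Hermitian form of the noncommutative Khintchine inequality of Lust-Piquard and Pisier~\cite{LPP}. We use the truncation argument of Haagerup and Musat~\cite{HM}.

Let $N$ be the maximum of $\sum_i\tr(y_iY_i)$ over Hermitian families with $\sum_iY_i^2\le I$. By homogeneity, it suffices to bound $N$. Take a maximizing family and put $H=\sum_ig_iY_i$. Wick's formula gives
\[
\EE H^4=\Big(\sum_iY_i^2\Big)^2+\sum_{i,j}Y_iY_j^2Y_i+\sum_{i,j}Y_iY_jY_iY_j .
\]
The first two terms are at most $I$. The third is at most the second, because their difference is $\frac12\sum_{i,j}[Y_i,Y_j][Y_i,Y_j]^\dagger$. So $\EE H^4\le3I$.

Let $c=\sqrt3/2$. Write $H=H_1+H_2$, where $H_1$ is obtained by clipping the eigenvalues of $H$ to $[-c,c]$. Since $|x|-c\le x^2/(4c)$, we have $\EE H_2^2\le\EE H^4/(16c^2)\le I/4$. Put $Y_i'=\EE(g_iH_2)$. Expanding $\EE(H_2-\sum_ig_iY_i')^2\ge0$ gives $\sum_iY_i'^2\le I/4$. As $Y_i=\EE(g_iH_1)+Y_i'$, we obtain
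\[
N=\EE\tr\Big[H_1\sum_ig_iy_i\Big]+\sum_i\tr(y_iY_i')\le c\,\EE\Big\|\sum_ig_iy_i\Big\|_1+\frac N2 .
\]
Rearranging proves Eq.~\eqref{eq:khin}.

\paragraph{Proof of Eq.~\eqref{eq:gue}}
Write $X_i=t_iE_i$, where $\{E_i\}$ is an orthonormal basis of $\Herm(A)$. The function $\EE\|\sum_it_ig_iE_i\|_\infty$ is convex and even in each $t_i$, so it is nondecreasing in each $|t_i|$. It is therefore enough to treat the case where all $t_i=1$.

The map $\Gamma\mapsto\frac12[(1+\mathrm i)\Gamma+(1-\mathrm i)\Gamma^T]$ is a Hilbert--Schmidt isometry from the real $d_A\times d_A$ matrices onto $\Herm(A)$. It increases the operator norm by a factor of at most $\sqrt2$. If $\Gamma$ has independent standard Gaussian entries, its image is distributed as $\sum_ig_iE_i$. Finally, $\EE\|\Gamma\|_\infty\le2\sqrt{d_A}$ by~\cite[Theorem~II.13]{DS}.

\section{SDP for signed instruments}\label{app:sdp}
Let $J_\pm$ be the Choi operators of $\Lambda_\pm$. Then
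\[
\tr[(X\ox Y)\Lambda_\pm(\rho_{AB})]=\tr[Y\Lambda_\pm(\TB(X))]=\tr[(\TB(X)^T\ox Y)J_\pm].
\]
With $L$ as in Eq.~\eqref{eq:L}, this gives
\[
h(K)=\max\{\tr[L(J_+-J_-)]\mid J_\pm\ge0,\ \tr_{B'C}(J_++J_-)=I_B\}.
\]
With a Hermitian multiplier $M_B$, the Lagrangian is
\[
\tr M-\tr[J_+(M\ox I-L)]-\tr[J_-(M\ox I+L)].
\]
The dual program thus minimizes $\tr M$ subject to $M\ox I\ge\pm L$. The point $J_\pm=I/(2d_Bd_C)$ is strictly feasible, so the two values agree by Slater's theorem. Every feasible $M$ is positive semidefinite. Adding a small multiple of $I$ makes it positive definite, which proves Eq.~\eqref{eq:support}.

\section{The block operator in Theorem~\ref{thm:many}}\label{app:factor}

\begin{lemma}\label{lem:factor}
Let $\lambda>0$ be the smallest eigenvalue of $\pi$, and let $v_m=2+m\log_2(1/\lambda)$. For every $m$, there is $\Omega>0$ with $\Omega-I\perp\cV_m$ and $\tr(\rho^{\ox m}\ln\Omega)\ge D_m-\ln(7v_m)$.
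\end{lemma}

\begin{proof}
For $\sigma\in\cF_m$ and $\omega>0$, put
\[
f(\sigma,\omega)=\tr(\rho^{\ox m}\ln\omega)+1-\tr(\sigma\omega).
\]
This is the variational functional of the measured relative entropy~\cite{BFT}. We first bound $\sup_\omega f(\sigma,\omega)$ from below by the pinching method~\cite{HP,Hayashi}.

The state $\sigma'=(\sigma+\pi^{\ox m})/2$ lies in $\cF_m$, and its eigenvalues lie in $[\lambda^m/2,1]$. Round each eigenvalue up to a power of $2$. The resulting operator $\tilde\sigma$ has at most $v_m$ distinct eigenvalues, and $\sigma'\le\tilde\sigma\le2\sigma'$. Let $\hat\rho$ be the pinching of $\rho^{\ox m}$ by the spectral projections of $\tilde\sigma$. The pinching inequality states that $\rho^{\ox m}\le v_m\hat\rho$.

Set $\omega=(\hat\rho\,\tilde\sigma^{-1}+I)/3$. Since $\sigma\le2\tilde\sigma$, we have $\tr(\sigma\omega)\le1$. The operators $\omega$, $\hat\rho$ and $\tilde\sigma$ commute, so
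\[
\tr[\rho^{\ox m}\ln(3\omega)]=\tr[\hat\rho\ln(3\omega)]\ge D(\hat\rho\|\tilde\sigma)
=D(\rho^{\ox m}\|\tilde\sigma)-D(\rho^{\ox m}\|\hat\rho)\ge D_m-\ln2-\ln v_m .
\]
Thus $\sup_\omega f(\sigma,\omega)\ge D_m-\ln(6v_m)$ for every $\sigma\in\cF_m$.

The function $f$ is continuous, affine in $\sigma$ and concave in $\omega$, and $\cF_m$ is compact and convex. By Sion's minimax theorem~\cite{Sion}, there is a single $\omega>0$ with $\min_\sigma f(\sigma,\omega)\ge D_m-\ln(7v_m)$. Let $z=\max_{\sigma\in\cF_m}\tr(\sigma\omega)>0$. From $\ln z\le z-1$ we get
\[
\tr[\rho^{\ox m}\ln(\omega/z)]\ge D_m-\ln(7v_m).
\]

The semidefinite program that defines $z$ has the strictly feasible point $\pi^{\ox m}$. Its dual optimum is therefore attained, which means that $zI+K\ge\omega$ for some $K\perp\cV_m$. Take $\Omega=I+K/z\ge\omega/z$. Operator monotonicity of the logarithm completes the proof.
\end{proof}

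\begin{thebibliography}{99}
\bibitem{Petz} D. Petz, ``Sufficient subalgebras and the relative entropy of states of a von Neumann algebra,'' \emph{Commun. Math. Phys.} 105, 123 (1986).
\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz, and A. Winter, ``Structure of states which satisfy strong subadditivity of quantum entropy with equality,'' \emph{Commun. Math. Phys.} 246, 359 (2004).
\bibitem{FR} O. Fawzi and R. Renner, ``Quantum conditional mutual information and approximate Markov chains,'' \emph{Commun. Math. Phys.} 340, 575 (2015).
\bibitem{TBG} K. Temme, S. Bravyi, and J. M. Gambetta, ``Error mitigation for short-depth quantum circuits,'' \emph{Phys. Rev. Lett.} 119, 180509 (2017).
\bibitem{JWW} J. Jiang, K. Wang, and X. Wang, ``Physical implementability of linear maps and its application in error mitigation,'' \emph{Quantum} 5, 600 (2021).
\bibitem{RTG} B. Regula, R. Takagi, and M. Gu, ``Operational applications of the diamond norm and related measures in quantifying the non-physicality of quantum maps,'' \emph{Quantum} 5, 522 (2021).
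\bibitem{VQMC} Y.-A. Chen, C. Zhu, K. He, M. Jing, and X. Wang, ``Virtual quantum Markov chains,'' arXiv:2312.02031.
\bibitem{HCDP} M. Holz\"apfel, M. Cramer, N. Datta, and M. B. Plenio, ``Petz recovery versus matrix reconstruction,'' \emph{J. Math. Phys.} 59, 042201 (2018).
\bibitem{LLX} Y. Liu, L. Lin, and K.-M. Xu, ``Approximate virtual quantum recovery,'' arXiv:2607.21240.
\bibitem{BC} S. L. Braunstein and C. M. Caves, ``Statistical distance and the geometry of quantum states,'' \emph{Phys. Rev. Lett.} 72, 3439 (1994).
\bibitem{Jencova} A. Jen\v{c}ov\'a, ``Comparison of quantum channels and statistical experiments,'' arXiv:1512.07016.
\bibitem{CLP} W. H. G. Corr\^ea, L. Lami, and C. Palazuelos, ``Maximal gap between local and global distinguishability of bipartite quantum states,'' arXiv:2110.04387.
\bibitem{LS} Z. Li and X. Shi, ``Global vs. product observables in bipartite quantum systems: The sharp bound,'' arXiv:2608.06235.
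\bibitem{KS} M. I. Kadec and M. G. Snobar, ``Some functionals over a compact Minkowski space,'' \emph{Math. Notes} 10, 694 (1971).
\bibitem{EW} T. Eggeling and R. F. Werner, ``Hiding classical data in multipartite quantum states,'' \emph{Phys. Rev. Lett.} 89, 097905 (2002).
\bibitem{BHOS} F. G. S. L. Brand\~ao, A. W. Harrow, J. Oppenheim, and S. Strelchuk, ``Quantum conditional mutual information, reconstructed states, and state redistribution,'' \emph{Phys. Rev. Lett.} 115, 050501 (2015).
\bibitem{HP} F. Hiai and D. Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.} 143, 99 (1991).
\bibitem{ON} T. Ogawa and H. Nagaoka, ``Strong converse and Stein's lemma in quantum hypothesis testing,'' \emph{IEEE Trans. Inf. Theory} 46, 2428 (2000).
\bibitem{Cooney} T. Cooney, C. Hirche, C. Morgan, J. P. Olson, K. P. Seshadreesan, J. Watrous, and M. M. Wilde, ``Operational meaning of quantum measures of recovery,'' arXiv:1512.05324.
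\bibitem{BHLP} F. G. S. L. Brand\~ao, A. W. Harrow, J. R. Lee, and Y. Peres, ``Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements,'' arXiv:1308.6702.
\bibitem{FFF} K. Fang, H. Fawzi, and O. Fawzi, ``Generalized quantum asymptotic equipartition,'' arXiv:2411.04035.
\bibitem{Ville} J. Ville, \emph{\'Etude critique de la notion de collectif}, Gauthier-Villars (1939).
\bibitem{LPP} F. Lust-Piquard and G. Pisier, ``Non commutative Khintchine and Paley inequalities,'' \emph{Ark. Mat.} 29, 241 (1991).
\bibitem{HM} U. Haagerup and M. Musat, ``On the best constants in noncommutative Khintchine-type inequalities,'' \emph{J. Funct. Anal.} 250, 588 (2007).
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland (2001).
\bibitem{BFT} M. Berta, O. Fawzi, and M. Tomamichel, ``On variational expressions for quantum relative entropies,'' \emph{Lett. Math. Phys.} 107, 2239 (2017).
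\bibitem{Hayashi} M. Hayashi, ``Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing,'' \emph{J. Phys. A} 35, 10759 (2002).
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.} 8, 171 (1958).
\end{thebibliography}

\end{document}
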